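# On the True Robustness of Adversarial Training in High Codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training is judged by whether attacks succeed against the trained model. It has been disputed whether their failure means that the adversarial examples are gone or only that they are hard to find. We answer this question for infinitely wide ReLU networks of large depth $L$, trained from the standard initialization on any two separated low-dimensional class manifolds in $\mathbb R^d$. For attacks that make polynomially many value and gradient queries, we prove that (1) training soon defeats the attack it is given, and can defeat all such attacks at once, (2) whichever attack is used, every data point keeps an adversarial example, and (3) on manifolds of dimension at least two, the best true robustness radius that training attains at a typical point is $\Theta(1/L)$, regardless of the radius trained for. No computational assumption is needed.

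**keywords:** adversarial training, codimension, obfuscated gradients, Gaussian processes, query complexity

## 1 Introduction

Adversarial training repeatedly attacks a model and takes a gradient step on whatever the attack returns (Madry et al., 2018). The result is then evaluated with attacks of the same kind. Athalye et al. (2018) broke many defenses by showing that they merely obstruct the attack, but judged adversarial training to be free of this defect. Khoury and Hadfield-Menell (2018) disagreed, on experimental grounds. Their theory models data by low-dimensional manifolds and traces adversarial examples to high *codimension*. It cannot decide the matter, because it assumes that adversarial training is correct on an entire ball around each training point.

In this paper we analyze the algorithm itself in their geometric setting. We study stochastic gradient descent on all layers of a fully connected ReLU network of depth $L$, in the infinite-width limit. At initialization the extreme values of such a network on a ball of radius $\rho\gg 1/L$ have order $\sqrt{d\log(\rho L)}/L$. An attack with $d^j$ queries can only find values of order $\sqrt{d\log j}/L$. On low-dimensional data, training quickly lifts the margin to the second level. The attack then fails and training stalls, far below the first level.

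We obtain three results. First, training drives the success rate of its attack to nearly zero. For a suitable training attack, no attack with a comparable budget finds an adversarial example anywhere near the data. Second, whichever attack is used, the true robust accuracy is zero at every step. For any polynomial budget, this already happens at a sufficiently large depth that does not depend on $d$. Third, $d^j$ queries buy a true robustness radius of $j^{\Theta(1)}/L$, and the surviving adversarial examples can be taken normal to the data manifold.

## 2 Related Work

### 2.1 Adversarial Examples

The closest work is that of Gao et al. (2019) and Zhang et al. (2020). They show that adversarial training of wide networks achieves small loss against the attack used in training. This gives true robustness only if that attack solves the inner maximization. The first part of our Theorem 1 is a result of this kind, proved by the perceptron argument of Novikoff (1962). Our subject is what such a guarantee leaves behind.

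Adversarial examples are easy to find in random networks (Daniely and Schacham, 2020; Bartlett et al., 2021) and in networks that stay very close to their initialization (Wang et al., 2022). Melamed et al. (2023) show that, for data in a linear subspace, the initial weights survive ordinary training and create adversarial examples off the subspace. The initialization is also the source of our examples, but ours survive adversarial training and cannot be found. De Palma et al. (2021) use Gaussian process bounds, as we do, to estimate distances to the decision boundary of random networks.

Classifiers whose adversarial examples are hard to find have been built on purpose from cryptographic assumptions (Garg et al., 2020; Bogdanov et al., 2026). Here they arise from the standard algorithm.

### 2.2 Random Landscapes

An infinitely wide network at initialization is a spherical spin glass. Gaps between the optimum of such a landscape and the level that stable algorithms reach are well studied (Subag, 2021; Huang and Sellke, 2022), and they suggested our approach. We need a bound that covers a whole training run, which is adaptive and need not be stable. We therefore treat queries as linear measurements of Gaussian tensors, a viewpoint also used by Zhou and Suzuki (2026) for sampling lower bounds.

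The behavior of ReLU kernels at large depth is known from Hayou et al. (2019) and Buchanan et al. (2021). We prove the versions we need in Appendix A.

## 3 The Geometry of Wide Networks

**Data.** Inputs lie on the unit sphere $S\subset\mathbb R^d$. We write $B(x,s)=\{z\in S:\|z-x\|\le s\}$ for a *cap*, and $\operatorname{vol}$ for the uniform probability measure on $S$. For $0<s\le1$ we have the standard bounds

$$(s/4)^{d-1}\le \operatorname{vol}B(x,s)\le s^{d-1}.\tag{1}$$

Hence $B(x,s)$ contains a $1/L$-separated set of at least $(sL/4)^{d-1}$ points.

The *class manifolds* $\mathcal M_+,\mathcal M_-\subset S$ are compact and at distance at least $2r$. Fix an attack radius $0<\epsilon<r$ and put $\gamma=r-\epsilon$. The tube $\mathcal M_y^\epsilon$ is the union of the caps $B(x,\epsilon)$ with $x\in\mathcal M_y$. An *$\epsilon$-adversarial example* for $f$ is a point $z\in\mathcal M_y^\epsilon$ with $yf(z)\le0$.

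Let $N$ be the size of a $\gamma$-cover of $\mathcal M=\mathcal M_+\cup\mathcal M_-$ by its own points. It does not grow when $\mathcal M$ is embedded in a larger space. The nearest neighbor classifier on this cover is correct on both tubes, so the learning problem is easy in every codimension.

**Networks.** Let $h_0=x$, $h_l=\sqrt{2/n}\max(W_lh_{l-1},0)\in\mathbb R^n$ and $f(x)=\langle a,h_L\rangle$, with independent standard Gaussian weights. Define

$$\kappa(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad K_{l+1}=\kappa\circ K_l,\qquad \Theta_{l+1}=K_{l+1}+\kappa'(K_l)\,\Theta_l,$$

starting from $K_0(t)=\Theta_0(t)=t$. We work throughout with the usual limit $n\to\infty$ (Jacot et al., 2018; Lee et al., 2019), which we take as the definition of the model. The initial function $f_0$ is the centered Gaussian process with covariance $K_L(\langle x,x'\rangle)$. A gradient step on an example $(z_t,y_t)$ is

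$$f_t=f_{t-1}+w_ty_t\,\Theta_L(\langle z_t,\cdot\rangle),\qquad w_t=\eta\,h\big(y_tf_{t-1}(z_t)\big).\tag{2}$$

Here $0<\eta\le1/(L+1)$ is the step size and $-h$ is the derivative of the loss. We assume that $0\le h(u)\le\min(1,e^{1-u})$, and that $h(u)\ge1/2$ for $u\le0$. The cross-entropy and hinge losses both qualify. We write $g_t=f_t-f_0$.

The expansion $K_L(t)=\sum_pa_pt^p$ has $a_p\ge0$ and $\sum_p a_p=\sum_p pa_p=1$. So $f_0(x)=\xi(\varphi(x))$, where

$$\varphi(x)=(\sqrt{a_p}\,x^{\otimes p})_{p\ge0}\in H=\bigoplus_{p\ge0}(\mathbb R^d)^{\otimes p}$$

and $\xi$ is the standard linear Gaussian process on $H$, with $\mathbb E\,\xi(v)\xi(v')=\langle v,v'\rangle$. Let $\bar\varphi$ be $\varphi$ without its constant component $p=0$, and let $\sigma=\|\bar\varphi(x)\|$.

Throughout, $c$ and $C$ are positive absolute constants whose values may change. With $\theta$ the angle between $x$ and $x'$, Lemma 8 gives the following.

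- **(K1)** $c\min(\theta,1/L)\le\|\varphi(x)-\varphi(x')\|\le\min(\|x-x'\|,C/L)$, and $c/L\le\sigma\le C/L$.
- **(K2)** $K_L(\cos\theta)-K_L(0)\le C/(L^3\theta)$.
- **(K3)** $|\Theta_L(\cos\theta)-\Theta_L(\cos\theta')|\le C\,|1/\theta-1/\theta'|$, and $|\Theta_L|\le L+1$.
- **(K4)** The $p$-th Taylor coefficient of $\Theta_L$ is at least some $\beta_p>0$ that does not depend on $L$.

**Attacks.** A *query* names a vector $v\in H$ and receives $\xi(v)$. The value of $f_0$ at any point is one query. So is one coordinate of its gradient along $S$, or any average of these, such as a smoothed gradient coordinate.

In each step $t=1,\dots,T$, the *adversary* makes queries and then chooses any label $y_t$ and any $z_t\in\mathcal M_{y_t}^\epsilon$. The value $f_0(z_t)$ is counted as a query. The adversary therefore knows $g_t$, and querying $f_t$ is equivalent to querying $f_0$. It may be randomized, may know $\mathcal M$, and has unlimited computation. Its *budget* is the total number of queries, written $d^j$ with $j$ an integer. In particular $T\le d^j$. Training against projected gradient descent, on fresh samples or on a fixed training set, is a special case.

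We always assume that $L$ exceeds an absolute constant and that

$$2\le j\le L^{1/4},\qquad L^3\le d.\tag{3}$$

Constants $A,A'$ may depend on $\epsilon,\gamma,N$, but not on $d,L,j,\eta$ or the adversary. *With high probability* means with probability at least $1-Ce^{-cd^{1/3}}$. For example, the constant $f_0-\xi\circ\bar\varphi$ is Gaussian with variance at most $1$, so with high probability

$$|f_0-\xi\circ\bar\varphi|\le\sqrt d/L.\tag{4}$$

We use two standard facts (Vershynin, 2018, Chapters 5, 7 and 8).

- *Sudakov's inequality, with Gaussian concentration.* Let $Z\subset H$ be finite, with norms at most $C/L$ and pairwise distances at least $c/L$. For some $c'>0$ depending on $c$ and $C$, with probability at least $1-2|Z|^{-c'}$ both $\max_Z\xi$ and $-\min_Z\xi$ are at least $c'\sqrt{\log|Z|}/L$.
- *Dudley's inequality.* Let a process have subgaussian increments for a metric with diameter $D$ and covering numbers $\mathcal N(s)$. With probability at least $1-2e^{-\tau^2}$, its oscillation is at most $C\int_0^D\sqrt{\log\mathcal N(s)}\,ds+C\tau D$.

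## 4 A Provable Gap Between Apparent and True Robustness

**Theorem 1.** *There is a constant $A$ such that, for every adversary with budget $d^j$, the following hold with high probability.*

1. *The attack succeeds, meaning $y_tf_{t-1}(z_t)\le0$, in at most $A\sqrt{d\log j}/(\eta L)$ steps.*
2. *If $\rho=A\sqrt{\log j/\log L}$ is at most $1$, then every iterate $f_t$ takes both signs on every cap of radius $\rho$.*

Theorem 1 follows from Theorems 5 and 6, and we prove it at the end of Section 6.

With $\eta=1/(L+1)$, the attack succeeds in a vanishing fraction of the steps once $T\gg\sqrt{d\log j}$. Yet if $L\ge j^{(A/\epsilon)^2}$, every point of $\mathcal M$ has an adversarial example within distance $\epsilon$, including every training point. For a polynomial budget this depth is independent of $d$. At depth $d^{1/3}$ the conclusion holds for budgets as large as $\exp(d^{\Omega(1)})$.

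One might hope to expose the problem by evaluating with a different attack. This can fail too.

**Corollary 2.** *Let $\eta=1/(L+1)$. There are an adversary with budget $d^j$ and a step $t<d$ with the following property. Any attack with $d^{j-2}$ queries, even one shown the whole training history, finds an $\epsilon$-adversarial example for $f_t$ with probability at most $A'\sqrt{(\log j)/d}$.*

*Proof.* Take $T=d$ and define the adversary inductively. Given its behavior before step $t$, let $p_t$ be the supremum of the success probabilities of such attacks against $f_{t-1}$. Probabilities include the initialization and the training. In step $t$, use an attack that succeeds with probability at least $p_t/2$. The budget is at most $d(d^{j-2}+1)\le d^j$.

By part 1 of Theorem 1, the expected number of successes is at most $CA\sqrt{d\log j}$. Hence some $p_t$ is at most $2CA\sqrt{(\log j)/d}$. ∎

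## 5 A Lower Bound on the Cost of Attacks

We first show that $d^j$ queries are informative about only a small part of the sphere.

Fix a unit vector $e$ and an integer $J\ge2$. Write $x=x_0e+u$ with $u\perp e$, and expand each tensor power $x^{\otimes p}$. Let $\varphi^{\rm hi}(x)$ collect the terms of $\bar\varphi(x)$ with at least $J$ factors $u$, and let $\varphi^{\rm lo}=\bar\varphi-\varphi^{\rm hi}$.

**Lemma 3.** *The maps $\varphi^{\rm lo}$ and $\varphi^{\rm hi}$ take values in orthogonal subspaces, and*

$$\|\varphi^{\rm lo}(x)\|^2\le\frac{C\sqrt J}{L^3\|u\|},\qquad\|\varphi^{\rm hi}(x)\|^2\le\frac{\|u\|^2}{J},\qquad|\langle\varphi^{\rm hi}(x),\varphi^{\rm hi}(x')\rangle|\le\sigma^2|\cos\angle(u,u')|^J.$$

*Proof.* Terms whose factors in $e^\perp$ occupy different positions are orthogonal. Thus

$$\langle\varphi^{\rm hi}(x),\varphi^{\rm hi}(x')\rangle=\sum_{p\ge1}a_p\sum_{i\ge J}\binom pi(x_0x_0')^{p-i}\langle u,u'\rangle^i.$$

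The third bound follows because $|x_0x_0'|+\|u\|\|u'\|\le1$.

Let $X_p$ be binomial with parameters $p$ and $\|u\|^2$. Then $\|\varphi^{\rm hi}(x)\|^2=\sum_p a_p\Pr[X_p\ge J]$. Markov's inequality and $\sum_p pa_p=1$ give the second bound.

Finally, $\mathbf 1[i<J]\le3(1-1/J)^i$, so

$$\|\varphi^{\rm lo}(x)\|^2=\sum_{p\ge1}a_p\Pr[X_p<J]\le3\big(K_L(1-\|u\|^2/J)-K_L(0)\big).$$

Now apply (K2), using $\arccos(1-\|u\|^2/J)\ge\|u\|/\sqrt J$. ∎

**Lemma 4.** *Let $P$ be an orthogonal projection of $H$ with rank at most $d^j$, and let $0<\lambda\le1$. The set $\mathcal V=\{x\in S:\|P\bar\varphi(x)\|>\lambda\sigma\}$ satisfies*

$$\operatorname{vol}\mathcal V\le\Big(\frac{C\sqrt j}{\lambda^2L}\Big)^{d-1}.$$

*Proof.* Write $\operatorname{vol}\mathcal V=v^{d-1}$. We may assume $v\ge1/L$. Put $\delta=d^{-1/8}$ and $\zeta=d^{-j-2}$.

*Step 1: pass to a well-spread subset.* Start with $\mathcal V$ inside the unit ball of $\mathbb R^d$. Suppose the current set lies in a Euclidean ball of radius $s$. If some ball of radius $s\sqrt{1-\delta^2}$ holds at least a fraction $\zeta$ of its volume, intersect with that ball and repeat.

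The process stops before the radius falls below $v/4$. Otherwise this would happen after $n\le1+2\delta^{-2}\log(4L)$ rounds. A set of volume at least $\zeta^nv^{d-1}$ would then lie in a cap of radius $v/2$, and (1) would give $n\log(1/\zeta)\ge(d-1)\log2$. But by (3), $n\log(1/\zeta)\le Cd^{1/3}\log^2d$.

Let $\nu$ be the uniform distribution on the final set. It is supported in a ball with some center $o$ and radius $s\in[v/4,1]$. Every ball of radius $s\sqrt{1-\delta^2}$ has $\nu$-mass less than $\zeta$.

Let $e'$ be a unit vector. Points of the support with $\langle x-o,e'\rangle\ge\delta s$ lie within $s\sqrt{1-\delta^2}$ of $o+\delta se'$. Therefore

$$\nu\{x:|\langle x-o,e'\rangle|\ge\delta s\}\le2\zeta.\tag{5}$$

Choose a unit vector $e$ with $o\in\mathbb Re$, and let $u$ be the component of $x$ orthogonal to $e$. Outside a set of mass $3\zeta$ we have $\|u\|^2\ge(1-2\delta^2)s^2$. Hence $G=\{x:\|u\|\ge s/2\}$ has $\nu(G)\ge1/2$. For fixed $x'\in G$, apply (5) with $e'=u'/\|u'\|$. It shows that $|\cos\angle(u,u')|\le2\delta$ for all $x\in G$ outside a set of mass $2\zeta$.

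*Step 2: use the rank.* Take $J=8(j+2)$, so that $(2\delta)^{2J}\le\zeta$. Consider the operator $\Sigma=\int_G\varphi^{\rm hi}\otimes\varphi^{\rm hi}\,d\nu$. By Lemma 3,

$$\|\Sigma\|_{\rm HS}^2=\iint_{G\times G}\langle\varphi^{\rm hi}(x),\varphi^{\rm hi}(x')\rangle^2\,d\nu\,d\nu\le3\zeta\sigma^4.$$

Hence

$$\int_G\|P\varphi^{\rm hi}\|^2d\nu=\operatorname{tr}(P\Sigma)\le d^{j/2}\|\Sigma\|_{\rm HS}\le2\sigma^2/d.$$

Since $\nu(\mathcal V)=1$, the first bound of Lemma 3 now gives

$$\frac{\lambda^2\sigma^2}{2}\le\int_G\|P\bar\varphi\|^2d\nu\le\frac{C\sqrt j}{L^3s}+\frac{4\sigma^2}{d}.$$

Using $\sigma\ge c/L$ and $Ls\le d$, we get $\lambda^2\le C\sqrt j/(Ls)$. The lemma follows from $v\le4s$. ∎

The adversary chooses the set $\mathcal V$ adaptively, and might steer it toward the extremes of $f_0$. We rule this out by using the fact that each query is chosen before its answer is seen.

**Theorem 5.** *There is an absolute constant $C_0$ with the following property. For any algorithm making at most $d^j$ queries, with high probability every point $x$ whose value it queries satisfies*

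$$|f_0(x)|\le\Lambda:=C_0\frac{\sqrt{d\log j}}{L}.$$

*Proof.* Reveal the constant component of $\xi$ for free. By Gram–Schmidt we may assume that the queries $v_1,v_2,\dots$ are orthonormal and orthogonal to that component. Given the past, $v_i$ is determined and $\xi_i=\xi(v_i)$ is standard Gaussian. Let $P_i$ be the projection onto the span of $v_1,\dots,v_i$, and put

$$F(x)=\sum_i\langle\bar\varphi(x),v_i\rangle\,\xi_i.$$

At a queried point, $F(x)=\xi(\bar\varphi(x))$. By (4) it suffices to bound $\sup_S|F|$.

Let $Z$ be a maximal $1/L$-separated subset of $S$. For $z\in Z$ and $n\ge1$, define

$$\omega_i(z)=\max_{x\in B(z,1/L)}\frac{\|P_i\bar\varphi(x)\|}{\sigma},\qquad I_{n,z}=\{i:2^{-n}<\omega_i(z)\le2^{1-n}\}.$$

Each $I_{n,z}$ is an interval, and whether $i$ belongs to it is known before $\xi_i$ is revealed. Let $F_{n,z}$ be the part of the sum $F$ with $i\in I_{n,z}$. On $B(z,1/L)$ we have $F=\sum_nF_{n,z}$.

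*Few intervals are nonempty.* Let $\mathcal V$ be the set of Lemma 4 for the final projection and $\lambda=2^{-n-1}$. If $I_{n,z}\neq\emptyset$, then by (K1) the set $\mathcal V$ contains a cap of radius $2^{-n-1}\sigma$ centered in $B(z,1/L)$. Because $Z$ is separated, each point lies in at most $C^d$ of these caps. Comparing volumes, in every run

$$\#\{z:I_{n,z}\ne\emptyset\}\le(C\sqrt j\,8^n)^d.\tag{6}$$

*Each interval contributes little.* Fix $n$ and $z$, and condition on the history at the moment when the first query of $I_{n,z}$ is posed. Let $x,x'\in B(z,1/L)$. Then $F_{n,z}(x)$ is a martingale sum with conditionally Gaussian increments, and by Bessel's inequality its total conditional variance is at most $(2^{1-n}\sigma)^2$. Likewise, that of $F_{n,z}(x)-F_{n,z}(x')$ is at most $\min(\|x-x'\|,2^{2-n}\sigma)^2$. Both sums are therefore subgaussian with these variances.

The cap has covering numbers at most $(1+2/(Ls))^d$. Dudley's inequality gives

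$$\sup_{B(z,1/L)}|F_{n,z}|\le C2^{-n}\sigma\big(\sqrt{dn}+\tau_n\big)\tag{7}$$

with conditional probability at least $1-4e^{-\tau_n^2}$.

Take $\tau_n^2=C'd(n+\log j)$ with $C'$ a large constant. By (6), the probability that (7) fails for some pair $(n,z)$ is at most

$$\sum_n4e^{-\tau_n^2}\sum_z\Pr[I_{n,z}\ne\emptyset]\le\sum_n4e^{-\tau_n^2}(C\sqrt j\,8^n)^d\le e^{-d}.$$

Summing (7) over $n$ yields $\sup_S|F|\le C\sigma\sqrt{d\log j}$. ∎

By (3), we may enlarge $C_0$ so that $\Lambda\ge1+j\log d\ge1+\log T$.

## 6 Training Corrects Only What the Attack Finds

Split the learned function into a constant and a remainder:

$$g_t(z)=b_t+\sum_{i\le t}w_iy_iR(z_i,z),\tag{8}$$

where $b_t=\Theta_L(0)\sum_{i\le t}w_iy_i$ and $R(z,z')=\Theta_L(\langle z,z'\rangle)-\Theta_L(0)$. By (K3), and because $\Theta_L$ increases on $[0,1]$,

$$|R(z,z')|\le C\min\big(L,1/\|z-z'\|\big),\qquad R\ge-C.\tag{9}$$

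Let $W=\sum_{t\le T}w_t$ be the total weight of the updates.

**Theorem 6.** *If $|f_0(z_t)|\le\Lambda$ for all $t$, then $W\le A'\Lambda$ and $|b_t|\le A'\Lambda$ for all $t$.*

*Proof.* We work in the reproducing kernel Hilbert space of $\Theta_L$, and first construct a robust classifier of bounded norm. Let $x_1,\dots,x_N$ be the $\gamma$-cover, with labels $\ell_1,\dots,\ell_N$. Put $n=\lceil4\gamma^{-2}\log(2N)\rceil$ and

$$g^*(z)=2(4/3)^n\sum_i\ell_i\Big(\frac{1+\langle z,x_i\rangle}2\Big)^n.$$

The base of the $i$-th power equals $1-\|z-x_i\|^2/4$. A point $z\in\mathcal M_y^\epsilon$ is within $r$ of some $x_i$ labeled $y$, and at least $r+\gamma$ from every $x_i$ labeled $-y$. Since $r\le1$,

$$yg^*(z)\ge2(4/3)^n(1-r^2/4)^n\big(1-N(1-\gamma^2/4)^n\big)\ge1.$$

By (K4), the function $\langle\cdot,x_i\rangle^p$ has norm at most $\beta_p^{-1/2}$. So $\|g^*\|\le D$ for some $D\ge1$ that depends only on $\gamma$ and $N$.

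*The total weight.* Let $m_t=y_tf_{t-1}(z_t)$. From (2) and $w_t(L+1)\le1$,

$$\|g_t\|^2-\|g_{t-1}\|^2\le2w_t(m_t+\Lambda)+w_t.$$

The assumption on $h$ gives $w_t(m_t-\Lambda)\le e^{-\Lambda}\le1/T$. Summing over $t$, we get $\|g_T\|^2\le5\Lambda W+2$. On the other hand,

$$W\le\sum_tw_ty_tg^*(z_t)=\langle g_T,g^*\rangle\le D\|g_T\|.$$

Together these give $W\le7D^2\Lambda$.

*The constant.* The two tubes are at least $2\gamma$ apart, so (8) and (9) give

$$m_t\ge y_tb_{t-1}-CW/\gamma-\Lambda.$$

Put $M=CW/\gamma+2\Lambda+1$. Step $t$ moves $b$ in the direction $y_t$ by at most $h(m_t)\le1$. If $|b_{t-1}|\ge M$ and the step increases $|b|$, then $y_tb_{t-1}\ge M$. In that case $m_t\ge\Lambda+1$, and the increase is at most $1/T$. Hence $|b_t|\le M+2$ for all $t$. ∎

*Proof of Theorem 1.* By Theorem 5, the conclusions of Theorem 6 hold with high probability. Each successful attack has $w_t\ge\eta/2$, so there are at most $2W/\eta$ of them. This proves part 1.

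For part 2 take $A\ge2$, so that $\rho\ge1/\sqrt{\log L}$. Fix a $\rho/20$-net of $S$ with at most $(C/\rho)^d$ points. The cap of radius $\rho/20$ around each net point contains a $1/L$-separated set of at least $L^{d/2}$ points. Apply Sudakov's inequality to the images of these sets under $\bar\varphi$. The total failure probability is at most $(C\sqrt{\log L})^dL^{-cd}\le e^{-d}$. Together with (4), this shows that with high probability $f_0$ takes values above $c\sqrt{d\log L}/L$ and below $-c\sqrt{d\log L}/L$ on every cap of radius $\rho/10$.

Now let $x\in S$. Choose orthonormal vectors $e_1,\dots,e_L\perp x$ and put $x_l=\sqrt{1-\rho^2/4}\,x+(\rho/2)e_l$. The caps $B(x_l,\rho/3)$ are disjoint and lie in $B(x,\rho)$. In one of them, the points $z_i$ have total weight at most $W/L$. On the corresponding cap $B(x_l,\rho/10)$, (8) and (9) give

$$|g_t|\le|b_t|+CL\cdot\frac WL+\frac{CW}{\rho}\le\frac{CA'\Lambda}{\rho}=\frac{CA'C_0}{A}\cdot\frac{\sqrt{d\log L}}{L}.$$

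For large $A$ this is less than $c\sqrt{d\log L}/L$. So $f_t=f_0+g_t$ takes both signs there. ∎

## 7 The True Robustness Radius

For $x\in\mathcal M_y$, let $\operatorname{rad}(f,x)$ be the distance from $x$ to $\{z\in S:yf(z)\le0\}$. We now estimate it at a typical test point. Let $\mu$ be a distribution on $\mathcal M$ such that

$$\mu(B(z,s))\le Vs^2\quad\text{for all }z\in S,\ s>0.\tag{10}$$

Any bounded density on compact smooth manifolds of dimension $k\ge2$ satisfies (10), and $V$ stays bounded when the manifolds are embedded in a larger space.

**Theorem 7.** *Let $\alpha>0$. There is $A=A(\epsilon,\gamma,N,V,\alpha)$ such that the following holds when $L\ge j^{2A}$. Draw $x\sim\mu$ independently of the initialization and the training.*

1. *For every adversary with budget $d^j$, with probability at least $1-\alpha$,*
$$\operatorname{rad}(f_t,x)\le j^A/L\quad\text{for all }t.$$
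*If $\mathcal M$ is smooth of dimension $k\le d/2$, the perturbation can be taken normal to $\mathcal M$ at $x$.*
2. *If $j$ exceeds an absolute constant, the network $f_t$ of Corollary 2 satisfies, with probability at least $1-\alpha$,*
$$\operatorname{rad}(f_t,x)\ge j^c/L.$$

*Proof.* Taking $A$ large makes $L$ and $d$ large. The high-probability events below then fail with total probability at most $\alpha/2$. We assume the conclusions of Theorem 6, which concern an event independent of $x$. Integrating (10) gives, for any $z\in S$ and $s\le1/2$,

$$\mathbb E\frac1{\|x-z\|}\le1+V,\qquad\mathbb E\frac{\mathbf 1[\|x-z\|\ge s]}{\|x-z\|^2}\le1+2V\log\frac1s.\tag{11}$$

*Part 1.* Put $\rho=j^A/L\le L^{-1/2}$. By (9), the maximum of $|R(z_i,\cdot)|$ on $B(x,\rho)$ is at most $C/\|x-z_i\|$ if $\|x-z_i\|\ge2\rho$, and at most $CL$ otherwise. By (10) and (11), its expectation over $x$ is at most $C(1+V)$. Now (8) and Markov's inequality show that, except with probability $\alpha/2$,

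$$\max_t\max_{B(x,\rho)}|g_t|\le C(1+V)A'\Lambda/\alpha.\tag{12}$$

The cap $B(x,\rho)$ contains a $1/L$-separated set of at least $(j^A/4)^{d/4}$ points. The same is true of its intersection with the normal space at $x$, which is a linear space of dimension $d-k$ containing $x$. By Sudakov's inequality and (4), with high probability some $z$ in this set has

$$yf_0(z)\le-c\sqrt{Ad\log j}/L.$$

For large $A$ this outweighs (12), so $yf_t(z)<0$ for all $t$.

*Part 2.* We construct an attack that almost always succeeds when $\operatorname{rad}(f_t,x)$ is small. Apply Lemma 3 with $e=x$ and $J=j-1$. Let $s=c_1\sqrt J/L$, where $c_1$ is a small absolute constant, and put

$$\Gamma=\{\sqrt{1-s^2}\,x+u:\ u\perp x,\ \|u\|=s\}.$$

For large $L$ we have $\Gamma\subset B(x,2s)\subset\mathcal M_y^\epsilon$. On $\Gamma$, the map $\varphi^{\rm lo}$ is a polynomial in $u$ of degree less than $J$. Its values therefore span a space of dimension at most $d^{j-2}$. The attack draws $x\sim\mu$, queries a basis of this space, and returns a minimizer $\hat z\in\Gamma$ of $y\,\xi(\varphi^{\rm lo}(\cdot))$.

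The sphere $\Gamma$ contains a $1/L$-separated set of at least $(sL)^{d-2}$ points. By Lemma 3, $\|\varphi^{\rm hi}\|\le c_1/L$ on $\Gamma$. So by (K1), the images of these points under $\varphi^{\rm lo}$ are $c/L$-separated, and Sudakov's inequality applies to them. Moreover $\xi\circ\varphi^{\rm hi}$ is independent of $\xi\circ\varphi^{\rm lo}$, so given $\hat z$ the value $\xi(\varphi^{\rm hi}(\hat z))$ is centered Gaussian with variance at most $\sigma^2$. Together with (4), for large $j$ this gives, with high probability,

$$yf_0(\hat z)\le-3\Delta,\qquad\text{where }\Delta=c_2\sqrt{d\log j}/L.$$

Next let $\rho=j^{c_3}/L$ with $c_3$ a small absolute constant, so that $\rho\le2s$. By Dudley's inequality, (K1) and (4), with high probability

$$\max_{B(x,\rho)}|f_0|\le C\sqrt{d\log(2+\rho L)}/L\le\Delta.$$

Finally, $g_t$ is nearly constant on $B(x,2s)$. By (K3), the oscillation of $R(z_i,\cdot)$ there is at most $Cs/\|x-z_i\|^2$ if $\|x-z_i\|\ge4s$, and at most $CL$ otherwise. Since $s\le L^{-7/8}$, (10) and (11) bound its expectation by $C(1+V)L^{-3/4}$. As $W\le CA'\Delta$, Markov's inequality shows that the oscillation of $g_t$ exceeds $\Delta$ with probability at most $\alpha/4$.

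Suppose all these bounds hold and some $z\in B(x,\rho)$ has $yf_t(z)\le0$. Then $yg_t(z)\le\Delta$, so $yg_t(\hat z)\le2\Delta$ and $yf_t(\hat z)\le-\Delta$. The attack has then found an $\epsilon$-adversarial example. By Corollary 2, this has probability at most $\alpha/4$. ∎

For a fixed and sufficiently large polynomial budget, the best radius is therefore $\Theta(1/L)$, and $\epsilon$ enters only through the constants. In the range covered by the theorem, $d^{(\rho L)^{\Theta(1)}}$ queries are necessary and sufficient for adversarial training to reach true radius $\rho$.

## 8 Conclusion

For deep and wide ReLU networks on data of high codimension, adversarial training removes the adversarial examples that can be found and leaves others near every data point. Low intrinsic dimension lets training defeat its attack, while high codimension keeps the remaining examples out of reach. A nearest neighbor classifier on $N$ points is truly robust on the same data.

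These results have limits. They concern the infinite-width dynamics (2), and the depth they require is far larger than is used in practice. They do not explain the shallow experiment of Khoury and Hadfield-Menell (2018). The query model excludes verifiers that inspect individual weights. The surviving examples come from $f_0$, so methods that subtract or decay the initial function are not covered. Whether the gap persists under feature learning remains open.

## A Auxiliary Results

**Lemma 8.** *Properties (K1)–(K4) hold for all $L\ge3$.*

*Proof.* We write $\asymp$ for equality up to absolute constant factors. One layer maps the angle $\theta$ to $\psi(\theta)=\arccos\kappa(\cos\theta)$. On $(0,\pi]$ we have $0<\psi(\theta)<\theta$. From

$$1-\kappa(\cos\theta)=\theta^2/2-\theta^3/(3\pi)+O(\theta^4)$$

we see that $\psi$ is smooth on $[0,\pi]$ and that $\psi(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$. Hence $3\pi/\psi(\theta)=3\pi/\theta+\chi(\theta)$, where $\chi$ is smooth and positive on $[0,\pi]$ and $\chi(0)=1$.

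Put $U_0=3\pi/\theta$ and $U_{l+1}=U_l+\chi(3\pi/U_l)$. Then

$$K_l(\cos\theta)=\cos(3\pi/U_l),\qquad\kappa'(K_l(\cos\theta))=1-3/U_l,\qquad U_l\asymp U_0+l.$$

Also $dU_{l+1}/dU_l=1+O(U_l^{-2})$, so $|dU_l/dU_0|\le C$ for all $l$.

*(K1).* We have $\|\varphi(x)-\varphi(x')\|=2\sin(3\pi/(2U_L))$ and $U_L\ge U_0$. For orthogonal $x$ and $x'$, this distance equals $\sqrt2\,\sigma$.

*(K2).* The derivative of $K_L(\cos\theta)$ with respect to $U_0$ is at most $CU_L^{-3}\le CL^{-3}$ in absolute value. Integrate from $U_0=6$, which corresponds to $\theta=\pi/2$.

*(K3).* By induction $|\Theta_l|\le l+1\le CU_l$. Let $D_l$ be the derivative of $\Theta_l(\cos\theta)$ with respect to $U_0$. Differentiating the recursion gives

$$|D_{l+1}|\le(1-3/U_l)|D_l|+C/U_l.$$

Hence $|D_l|\le\max(|D_0|,C/3)$, and $|D_0|$ is bounded.

*(K4).* Since $\kappa'(t)=1/2+\arcsin(t)/\pi$, all of $\kappa$, $K_l$ and $\Theta_l$ have nonnegative Taylor coefficients. Take $\theta=\pi/2$ and put $\lambda_l=1-3/U_l\ge1/2$. Then $\lambda_l=(U_l/U_{l+1})^3\exp(O(U_l^{-2}))$, so

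$$\prod_{i=l}^{n-1}\lambda_i\asymp(l/n)^3\qquad(1\le l\le n).$$

As $K_l(0)\ge1/\pi$ for $l\ge1$, unrolling the recursion gives $\Theta_n(0)\ge cn$. This settles $p=0$.

For $p\ge1$, let $E_l$ and $F_l$ be the coefficients of $t^p$ in $K_l$ and $\Theta_l$. We have $E_2>0$, because $\kappa(t)=1/\pi+t/2+\cdots$ has infinitely many positive coefficients. The recursions give

$$E_{l+1}\ge\lambda_lE_l,\qquad F_{l+1}\ge\lambda_lF_l+\kappa''(K_l(0))\,E_l\,\Theta_l(0).$$

For $l\ge2$ we have $E_l\ge cE_2l^{-3}$ and $\kappa''(K_l(0))=1/(\pi\sin(3\pi/U_l))\ge cl$. Therefore

$$F_L\ge cE_2\sum_{l=2}^{L-1}\frac1l\Big(\frac lL\Big)^3\ge cE_2,$$

and this lower bound does not depend on $L$. ∎
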